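# Regularity in the weights for combinations of variational inclusions in Hilbert and Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider the inclusion $0\in(\sum_{i=1}^N\lambda_iA_i+M)x$ in a uniformly convex and $q$-uniformly smooth Banach space, where the $A_i$ are inverse-strongly accretive, $M$ is $m$-accretive, and the weights are positive with sum one. The values $A_1x,\dots,A_Nx$ at a solution depend only on the weights. We ask how regular this dependence is when the individual inclusions have no common solution. In Hilbert spaces we prove that it is differentiable, relative to the set of solvable weights, at almost every such weight. Among the above spaces of dimension at least three, this property characterizes Hilbert spaces. In each infinite-dimensional non-Hilbert space of the class, differentiability can even fail almost everywhere, with $N=2$ and $M=0$. The set of values has Hausdorff dimension at most $N-1$ in Hilbert spaces and at most $q(N-1)$ in general, and the latter bound is optimal over the class.

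**MSC:** 47H06; 47J22; 49K40; 46C15

**Keywords:** variational inclusion; inverse-strongly accretive operator; sensitivity analysis; convex integration; characterization of Hilbert spaces

## 1 Introduction

Variational inequalities go back to Stampacchia [1]. Together with convex minimization and fixed point problems, they can be written as inclusions $0\in(A+M)x$. When several such inclusions are imposed on one unknown, it is common to merge them by taking a weighted average.

In 2014, Khuangsatung and Kangtunyakarn [2] used this device in Hilbert spaces. In 2015, Song and Ceng [3] carried it to Banach spaces and studied the problem of finding $x$ such that

$$0\in\Bigl(\sum_{i=1}^N\lambda_iA_i+M\Bigr)x,\qquad \lambda_i>0,\quad\sum_{i=1}^N\lambda_i=1. \tag{1.1}$$

Their Lemma 3.1 identifies the solutions of (1.1) with the common solutions of the inclusions $0\in(A_i+M)x$, so that the weights play no role. The proof uses the existence of a common solution. This hypothesis is not printed in the lemma, but it is necessary: take $A_1x=x$, $A_2x=x-1$ and $M=0$ on $\mathbb R$.

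Without a common solution the weights matter. The solutions may be nonunique and may jump. For example, if $A_1=0$ and $A_2=-1$ on $\mathbb R$, the solution set is $M^{-1}(\lambda_2)$. However, the argument in [3] shows that

$$\rho(\lambda)=(A_1x,\dots,A_Nx) \tag{1.2}$$

is the same for all solutions $x$ of (1.1). We call $\rho$ the *value map*. It describes how the inconsistency is shared out, since $\rho_i-\sum_k\lambda_k\rho_k\in(A_i+M)x$ is a residual of the $i$th inclusion. In 2022, Combettes and Woodstock [4] used a weighted variational inequality of this kind to relax inconsistent equations in Hilbert spaces, and they also noted the uniqueness of the values. This leads to the following question.

*Is the value map differentiable at almost every weight, and does the answer depend on the geometry of the space?*

The closest sensitivity results that we know of need additional structure. Wachsmuth [5] obtained directional differentiability of solutions from strong monotonicity and directional differentiability of the data. Bolte, Pauwels and Silveti-Falls [6] obtained differentiability almost everywhere in $\mathbb R^n$ from strong monotonicity and path differentiability. Vaiter *et al.* [7] allowed nonunique solutions and differentiated the fitted values of regression problems with respect to the observations, using partial smoothness and o-minimality.

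We answer the question under the hypotheses on $A_i$ and $M$ used in [3], for uniformly convex and $q$-uniformly smooth spaces of dimension at least three. The answer is affirmative in Hilbert spaces (Theorem 3.6) and negative in every other such space (Theorem 3.7). We also find the best bound, over this class of spaces, for the Hausdorff dimension of the range of $\rho$ (Theorem 3.8).

For gradients of convex functions, the optimal value is concave in $\lambda$ and Alexandrov's theorem is available. Problem (1.1) has no optimal value. We replace it by a monotone operator on the space of weights, and then use Mignot's theorem [8] and Minty's parametrization, as presented in [9]. The negative result adapts convex integration [10, 11]. It uses a logarithmic cutoff of the kind found in local flexibility arguments [12], and its geometric input is a theorem of James [13].

## 2 Preliminaries

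Throughout, $1<q\le2$ and $E$ is a real, uniformly convex and $q$-uniformly smooth Banach space. The duality mapping $j_q:E\to E^*$ is determined by $\langle x,j_q(x)\rangle=\|x\|^q$ and $\|j_q(x)\|=\|x\|^{q-1}$. It is the derivative of $\|\cdot\|^q/q$ and is norm-to-norm continuous. We write $|\cdot|$ for Euclidean norms and for Lebesgue measure, and we give $E^N$ the norm $(\sum_i\|u_i\|^2)^{1/2}$.

**Definition 2.1** Let $C\subseteq E$ be nonempty, closed and convex, and let $\eta>0$. A mapping $A:C\to E$ is *$\eta$-inverse-strongly accretive* if

$$\langle Ax-Ay,j_q(x-y)\rangle\ge\eta\|Ax-Ay\|^q,\qquad x,y\in C.$$

A set-valued operator $M$ is *$m$-accretive* if $I+M$ is onto and $\langle u-v,j_q(x-y)\rangle\ge0$ whenever $u\in Mx$ and $v\in My$. A *family* consists of $\eta$-inverse-strongly accretive mappings $A_1,\dots,A_N:C\to E$, where $N\ge2$, and an $m$-accretive operator $M$ with $\operatorname{Dom}(M)\subseteq C$.

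An $\eta$-inverse-strongly accretive mapping is $\eta^{-1/(q-1)}$-Lipschitz. In a Hilbert space it therefore also satisfies the definition with exponent $2$ and constant $\eta^{1/(q-1)}$, that is, it is inverse-strongly monotone.

Let $\Lambda=\{\lambda\in(0,1)^N:\sum_i\lambda_i=1\}$, with $(N-1)$-dimensional Lebesgue measure. Let $S(\lambda)$ be the solution set of (1.1). Put

$$D=\{\lambda\in\Lambda:S(\lambda)\ne\emptyset\},\qquad D_R=\{\lambda\in\Lambda:\min_i\lambda_i\ge1/R,\ \|x\|\le R\text{ for some }x\in S(\lambda)\}.$$

Thus $D=\bigcup_{R\in\mathbb N}D_R$. A map $f$ on $Z\subseteq\mathbb R^d$ is *differentiable relative to $Z$* at $\mu$ if $f(\lambda)=f(\mu)+L(\lambda-\mu)+o(|\lambda-\mu|)$ as $\lambda\to\mu$ in $Z$, for some linear $L$.

We shall use the following known results.

**Lemma 2.2** ([14]) *A smooth Banach space is $q$-uniformly smooth if and only if, for some $C_q>0$ and all $x,y$,*

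$$\|x+y\|^q\le\|x\|^q+q\langle y,j_q(x)\rangle+C_q\|y\|^q.$$

**Lemma 2.3** ([13]) *Write $z\perp b$ if $\|z+sb\|\ge\|z\|$ for all real $s$. Suppose that a real normed space has dimension at least three, and that $z_0\perp b$ and $z_1\perp b$ always imply $z_0+z_1\perp b$. Then its norm comes from an inner product.*

**Lemma 2.4** ([8, 9]) *If $Z\subseteq\mathbb R^d$ and $\Phi:Z\to\mathbb R^d$ is monotone, then for almost every $\mu\in Z$ we have $\Phi(\nu)-\Phi(\mu)=O(|\nu-\mu|)$ as $\nu\to\mu$ in $Z$.*

This follows by applying Mignot's theorem on differentiability almost everywhere to a maximal monotone extension of $\Phi$.

By the Lebesgue density theorem, almost every point $\mu$ of an arbitrary set $Z\subseteq\mathbb R^d$ satisfies

$$\operatorname{dist}(\lambda,Z)=o(|\lambda-\mu|)\quad\text{as }\lambda\to\mu. \tag{2.1}$$

The next lemma is a form of Stepanov's theorem.

**Lemma 2.5** *Let $f$ map $Z\subseteq\mathbb R^d$ into a Hilbert space. Then $f$ is differentiable relative to $Z$ at almost every $\mu$ at which $f(\lambda)-f(\mu)=O(|\lambda-\mu|)$.*

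*Proof* These points are covered by countably many sets $Z'\subseteq Z$ with the following property. For some $k$, $\operatorname{diam}Z'<1/k$, and $\|f(\lambda)-f(\mu)\|\le k|\lambda-\mu|$ whenever $\mu\in Z'$, $\lambda\in Z$ and $|\lambda-\mu|<1/k$. By the theorems of Kirszbraun and Rademacher [15], $f|_{Z'}$ has a Lipschitz extension $g$ to $\mathbb R^d$, and $g$ is differentiable almost everywhere. At a point $\mu\in Z'$ satisfying (2.1) for $Z'$, we have $f(\lambda)-g(\lambda)=o(|\lambda-\mu|)$ on $Z$. □

## 3 Main results

We begin with five lemmas. The first concerns an arbitrary family. The other four prepare the construction in Theorem 3.7.

**Lemma 3.1** *If $x\in S(\lambda)$ and $y\in S(\mu)$, then*

$$\eta\sum_i\lambda_i\|A_ix-A_iy\|^q\le\sum_i(\mu_i-\lambda_i)\langle A_iy,j_q(x-y)\rangle. \tag{3.1}$$

*Consequently $\rho:D\to E^N$ is well defined, it is $1/q$-Hölder on each $D_R$, and $\dim_H\rho(D)\le q(N-1)$.*

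*Proof* Accretivity of $M$ gives

$$\Bigl\langle\sum_i\mu_iA_iy-\sum_i\lambda_iA_ix,\ j_q(x-y)\Bigr\rangle\ge0.$$

The first vector equals $\sum_i(\mu_i-\lambda_i)A_iy-\sum_i\lambda_i(A_ix-A_iy)$, so (3.1) follows. Taking $\mu=\lambda$ shows that $\rho$ is well defined. The $A_i$ are bounded on bounded sets, so (3.1) gives the Hölder estimate. A $1/q$-Hölder map multiplies Hausdorff dimension by at most $q$. □

For a unit vector $v$, put

$$\psi_v(w)=\langle w,j_q(v)\rangle-\|w\|^q.$$

This function is concave, and it is $5$-Lipschitz on $\{\|w\|\le2\}$. We say that $A:E\to E$ has *margin* $m>0$ if

$$\psi_v\Bigl(\frac{Ax-Ay}{\|x-y\|}\Bigr)\ge m\quad\text{whenever }x\ne y\text{ and }v=\frac{x-y}{\|x-y\|}.$$

Let $\mathcal K$ be the class of maps with a positive margin. Its members are nonexpansive and $1$-inverse-strongly accretive, and every margin is less than $1$. Adding a $\kappa$-Lipschitz map, with $\kappa\le1$, lowers the margin by at most $5\kappa$. Define

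$$\Omega=\{(v,Lv):v\ne0,\ L\in\mathcal K\text{ linear}\}\subseteq E\times E.$$

**Lemma 3.2** *Given $c,W>0$, there is $K_0>0$ such that $(v,w)\in\Omega$ whenever $\|v\|\ge K_0$, $\|w\|\le W$ and $\langle w,j_q(v/\|v\|)\rangle\ge c$.*

*Proof* Put $K=\|v\|$ and $\hat v=v/K$. By Lemma 2.2 there are $\sigma,\tau>0$, independent of $v$ and $w$, such that $\|\hat v-\sigma w\|\le1-\tau$. Set

$$Tx=\langle x,j_q(\hat v)\rangle(\hat v-\sigma w),\qquad L=\frac{I-T}{\sigma K}.$$

Then $Lv=w$ and $\|T\|\le1-\tau$. For each unit vector $x$,

$$\psi_x(Lx)\ge\frac{\tau}{\sigma K}-\Bigl(\frac2{\sigma K}\Bigr)^q.$$

The right side is positive for large $K$, since $q>1$. □

The next lemma allows us to change a curve and the values of an operator along it, while keeping the operator defined on all of $E$.

**Lemma 3.3** *For each compact $\Gamma\subseteq\Omega$ there is $\delta>0$ with the following property. Let $A\in\mathcal K$, let $\gamma:[0,1]\to E$ be continuous and injective, let $J\subseteq[0,1]$ and $J'\subseteq\operatorname{int}J$ be compact intervals, and let $\varepsilon>0$. Then there is $r>0$ such that, if $\tilde\gamma,\tilde a:[0,1]\to E$ satisfy*

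(i) *$\tilde\gamma=\gamma$ and $\tilde a=A\circ\gamma$ outside $J'$;*

(ii) *$\|\tilde\gamma-\gamma\|_\infty\le r$ and $\|\tilde a-A\circ\gamma\|_\infty\le r$;*

(iii) *for some $(v,w)\in\Gamma$, the maps $\tilde\gamma(t)-tv$ and $\tilde a(t)-tw$ are $\delta$-Lipschitz on $J$;*

*then $\tilde\gamma$ is injective, and some $\tilde A\in\mathcal K$ satisfies $\tilde A\circ\tilde\gamma=\tilde a$ and $\|\tilde A-A\|_\infty\le\varepsilon$.*

*Proof* For $v\ne0$ let $\xi_v=j_q(v)/\|v\|^q$, so that $\xi_v(v)=1$ and $\|\xi_v\|=1/\|v\|$. If $(v',w')$ is close to $(v,Lv)$, then $L+\xi_{v'}(\cdot)(w'-Lv')$ is close to $L$ and sends $v'$ to $w'$. By compactness, there are thus $m,c>0$ such that every $(v,w)\in\Gamma$ has $\|v\|\ge c$ and $w=Lv$ for a linear $L$ with margin $m$. Put $\delta=mc/40$.

Let $m'\le m/2$ be a margin of $A$. Put

$$\kappa=m'/40,\qquad Z=\gamma(J'),\qquad d_0=\operatorname{dist}\bigl(Z,\gamma([0,1]\setminus\operatorname{int}J)\bigr)>0,$$

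and choose $r$ with $re^{1/\kappa}<\min\{d_0,\varepsilon/4\}$.

First we construct a local model. Take $(v,w)$ from (iii) and the corresponding $L$. The function $t\mapsto\xi_v(\tilde\gamma(t))$ increases on $J$ with difference quotients at least $1/2$. Extend its inverse to $\mathbb R$ by constants and compose with $\xi_v$. This gives a $(2/c)$-Lipschitz map $\sigma:E\to J$ with $\sigma(\tilde\gamma(t))=t$ on $J$. The map $g=\tilde a-L\tilde\gamma$ is $2\delta$-Lipschitz on $J$, so $g\circ\sigma$ is $(m/10)$-Lipschitz. Hence

$$B=L+g\circ\sigma$$

has margin $m/2$, and $B\circ\tilde\gamma=\tilde a$ on $J$.

Next we glue $B$ to $A$. Define

$$d(x)=\max\{\operatorname{dist}(x,Z),r\},\qquad\chi=\max\{0,1-\kappa\log(d/r)\},\qquad\tilde A=(1-\chi)A+\chi B.$$

By (ii), $\|Bx-Ax\|\le2r$ on $Z$. Both maps are nonexpansive, so $\|Bx-Ax\|\le4d(x)$ on $E$. Since $\chi=0$ where $d\ge re^{1/\kappa}$, we get $\|\tilde A-A\|_\infty\le\varepsilon$.

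To check the margin we may assume, by symmetry, that $d(y)\le d(x)$. Then $|\chi(x)-\chi(y)|\le\kappa\|x-y\|/d(y)$. In the identity

$$\tilde Ax-\tilde Ay=(1-\chi(x))(Ax-Ay)+\chi(x)(Bx-By)+(\chi(x)-\chi(y))(By-Ay),$$

the last term therefore has norm at most $4\kappa\|x-y\|$. By concavity of the functions $\psi_v$, the map $\tilde A$ has margin $m'-20\kappa>0$.

For $t\in J'$ we have $\chi(\tilde\gamma(t))=1$. For $t\in J\setminus J'$ both $A$ and $B$ send $\tilde\gamma(t)$ to $\tilde a(t)$. For $t\notin J$ we have $\chi(\tilde\gamma(t))=0$. Thus $\tilde A\circ\tilde\gamma=\tilde a$. Finally, $\tilde\gamma$ is injective on $J$ and on $[0,1]\setminus J'$, and $r<d_0$ excludes all other coincidences. □

Fix an open set $U\subseteq E$. A *configuration* consists of $A_1,A_2\in\mathcal K$ and continuous piecewise affine curves $\gamma:[0,1]\to E$ and $\beta:[0,1]\to U$, with finitely many pieces, such that $\gamma$ is injective and

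$$A_1\gamma(t)=t\beta(t),\qquad A_2\gamma(t)=(t-1)\beta(t). \tag{3.2}$$

These equations imply $(1-t)A_1\gamma(t)+tA_2\gamma(t)=0$. The *velocity* of the configuration is $(\gamma',\beta')$. Two configurations are *$\varepsilon$-close* if all four components differ by at most $\varepsilon$ in the supremum norm. A pair $(v,u)\in E\times E$ is *admissible* if

$$(v,z+su)\in\Omega\quad\text{for all }z\in U,\ |s|\le1.$$

**Lemma 3.4** *Let $[p_0,p_1]$ be a segment of admissible pairs. Suppose that a configuration has constant velocity $(1-\theta)p_0+\theta p_1$ on an interval $J_0$, where $0\le\theta\le1$. For every $\varepsilon>0$ there is an $\varepsilon$-close configuration, with the same curves outside $J_0$, whose velocity on $J_0$ lies in $[p_0,p_1]$. This velocity equals $p_0$ and $p_1$ on subsets of $J_0$ of measure at least $(1-\theta-\varepsilon)|J_0|$ and $(\theta-\varepsilon)|J_0|$, respectively.*

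*Proof* Write $p_\tau=(1-\tau)p_0+\tau p_1=(v_\tau,u_\tau)$. Choose $r_1>0$ so that the compact set

$$Q=\beta([0,1])+[-r_1,r_1](u_1-u_0)$$

lies in $U$. Let $\delta$ be given by Lemma 3.3 for

$$\Gamma=\{(v_\tau,z+su_\tau):0\le\tau\le1,\ z\in Q,\ |s|\le1\}.$$

Choose $h>0$ with $h(\|v_1-v_0\|+\|u_1-u_0\|)\le\delta/2$.

Consider an interval on which the velocity is $p_\tau$, with $0<\tau<1$, and put $h_\tau=\min\{h,\tau,1-\tau\}$. Divide it into short intervals $J$, to be treated one after another. In each, choose $J'\subseteq\operatorname{int}J$ filling nearly all of $J$. Set

$$(\tilde\gamma,\tilde\beta)=(\gamma,\beta)+\varphi\,(p_1-p_0),$$

where $\varphi$ is a continuous sawtooth function that vanishes outside $J'$ and has slopes $\pm h_\tau$ on $J'$. Each slope occurs on half of $J'$, and the amplitude can be made arbitrarily small. We keep the sum of all amplitudes below $r_1$, so that the second curve stays in $Q$.

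Fix $t_0\in J$ and $k\in\{0,1\}$. On $J$, the derivative of $(t-k)\tilde\beta(t)$ differs from $w_k=\beta(t_0)+(t_0-k)u_\tau$ by at most

$$\|\tilde\beta(t)-\beta(t_0)\|+|J|\,\|u_\tau\|+\delta/2.$$

This is at most $\delta$ if $J$ is short and the amplitude is small. Moreover $(v_\tau,w_k)\in\Gamma$ and $\|\tilde\gamma'-v_\tau\|\le\delta$ on $J$. For small amplitude, Lemma 3.3 therefore applies to both $A_1$ and $A_2$. It gives a configuration with curves $\tilde\gamma,\tilde\beta$, as close to the previous one as we wish.

Outside a set of arbitrarily small measure, this operation performs one step of the symmetric random walk $\tau\mapsto\tau\pm h_\tau$ on the distribution of the velocity. From any position, the walk reaches $\{0,1\}$ within $\lceil1/h\rceil$ steps with probability at least $2^{-\lceil1/h\rceil}$. It is therefore absorbed almost surely. As a bounded martingale started at $\theta$, it ends at $1$ with probability $\theta$. A sufficiently large finite number of steps proves the lemma. □

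The last lemma is the only place where we use that the norm is not Hilbertian.

**Lemma 3.5** *Suppose that $\dim E\ge3$ and that $E$ is not a Hilbert space. There are a unit vector $b$, vectors $y_0,y_1$, a point $y\in[y_0,y_1]$ and $c>0$ such that every $v$ in*

$$\Sigma=\{y+s(b-y):s\ge0\}\ \cup\ [y_0,y_1]\ \cup\bigcup_{k=0,1}\{2b+s(y_k-2b):s\ge0\}$$

*satisfies $\|v\|\ge1/4$ and $\langle b,j_q(v/\|v\|)\rangle\ge3c$.*

*Proof* By Lemma 2.3 there are a unit vector $b$ and $z_0,z_1\perp b$ such that $z_0+z_1\not\perp b$. Let $\pi(v)$ be the unique minimizer of $s\mapsto\|v-sb\|$. The function $\pi$ is continuous, $|\pi(v)|\le2\|v\|$, and

$$\pi(av+sb)=a\pi(v)+s,\qquad a,s\in\mathbb R.$$

Differentiation at $s=0$ shows that $\pi(v)$ and $\langle b,j_q(v)\rangle$ have the same sign.

We have $\pi(z_0)=\pi(z_1)=0$ and $\pi(z_0+z_1)\ne0$. After multiplying $z_0,z_1$ by a common nonzero scalar, we may assume that the minimum of $\pi$ on $[z_0,z_1]$ is $-2$, attained at $z$. Put $y_k=z_k+\frac52b$ and $y=z+\frac52b$. Then $\pi\ge1/2$ on $[y_0,y_1]$, and

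$$\pi\bigl(y+s(b-y)\bigr)=\frac{1+s}2,\qquad\pi\bigl(2b+s(y_k-2b)\bigr)=2+\frac s2.$$

Thus $\|v\|\ge1/4$ on $\Sigma$, and $\pi(v)/\|v\|$ has a positive lower bound there. The closure of $\{v/\|v\|:v\in\Sigma\}$ is compact, because $\Sigma$ spans a finite-dimensional space. On this closure $\pi>0$, so $\langle b,j_q(\cdot)\rangle$ has a positive minimum. □

**Theorem 3.6** *Let $E$ be a Hilbert space. For every family, the following hold:*

(i) *the graph of $\rho$ over each $D_R$ is a Lipschitz image of a bounded subset of $\mathbb R^{N-1}$, and hence $\dim_H\rho(D)\le N-1$;*

(ii) *on every compact segment contained in some $D_R$, the map $\rho$ belongs to $W^{1,2}$ and in particular has finite length;*

(iii) *$\rho$ is differentiable relative to $D$ at almost every point of $D$.*

*Proof* As noted after Definition 2.1, we may take $q=2$. Fix $R$. For $\lambda\in D_R$ choose $x_\lambda\in S(\lambda)$ with $\|x_\lambda\|\le R$, and define $F(\lambda)\in\mathbb R^N$ by

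$$F_i(\lambda)=\langle\rho_i(\lambda),x_\lambda\rangle.$$

Then $F$ is bounded, and

$$F_i(\lambda)-F_i(\mu)=\langle\rho_i(\mu),x_\lambda-x_\mu\rangle+\langle\rho_i(\lambda)-\rho_i(\mu),x_\lambda\rangle. \tag{3.3}$$

Substituting this into (3.1) gives

$$\frac\eta R\|\rho(\lambda)-\rho(\mu)\|^2\le-\langle\lambda-\mu,F(\lambda)-F(\mu)\rangle+R|\lambda-\mu|\,\|\rho(\lambda)-\rho(\mu)\|.$$

The last term is at most $\frac\eta{2R}\|\rho(\lambda)-\rho(\mu)\|^2+\frac{R^3}{2\eta}|\lambda-\mu|^2$. Let $P$ be the orthogonal projection of $\mathbb R^N$ onto $\{a:\sum_ia_i=0\}$, and put

$$\Phi(\lambda)=P\Bigl(\frac{R^4}{\eta^2}\lambda-\frac{2R}\eta F(\lambda)\Bigr).$$

We obtain

$$\|\rho(\lambda)-\rho(\mu)\|^2\le\langle\lambda-\mu,\Phi(\lambda)-\Phi(\mu)\rangle,\qquad\lambda,\mu\in D_R. \tag{3.4}$$

In particular, after identifying $\lambda$ with $P\lambda$, the map $\Phi$ is a bounded monotone map in dimension $N-1$.

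First we prove (i). For $\Psi(\lambda)=P\lambda+\Phi(\lambda)$, inequality (3.4) yields

$$|\Psi(\lambda)-\Psi(\mu)|^2\ge|\lambda-\mu|^2+2\|\rho(\lambda)-\rho(\mu)\|^2.$$

So $\Psi(\lambda)\mapsto(\lambda,\rho(\lambda))$ is a well-defined Lipschitz map on the bounded set $\Psi(D_R)$.

Next we prove (ii). Let $\lambda(t)=\lambda(0)+ta$, $0\le t\le1$, be a segment in $D_R$. The function $\phi(t)=\langle a,\Phi(\lambda(t))\rangle$ is nondecreasing, and

$$\|\rho(\lambda(t))-\rho(\lambda(s))\|^2\le(t-s)(\phi(t)-\phi(s)).$$

By the Cauchy–Schwarz inequality, $\rho\circ\lambda$ is absolutely continuous. Its derivative satisfies $\|(\rho\circ\lambda)'\|^2\le\phi'$ almost everywhere, and $\phi'$ is integrable.

Finally we prove (iii). Here we must also control nearby weights whose solutions are arbitrarily large. Almost every $\mu\in D_R$ satisfies both (2.1) for $D_R$ and the conclusion of Lemma 2.4 for $\Phi$. Fix such a $\mu$. As $\nu\to\mu$ in $D_R$, we get from (3.4), the definition of $\Phi$ and (3.3) that

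$$\rho(\nu)-\rho(\mu)=O(|\nu-\mu|),\qquad P\bigl(\langle\rho_i(\mu),x_\nu-x_\mu\rangle\bigr)_{i=1}^N=O(|\nu-\mu|). \tag{3.5}$$

Let $\lambda\in D$, with $h=|\lambda-\mu|>0$ small, and let $x\in S(\lambda)$. In the affine hull of $\Lambda$ take a regular simplex with center $\mu$ and inradius $2h$. By (2.1), its vertices are within $h$ of points $\nu^1,\dots,\nu^N\in D_R$. Then $|\nu^k-\mu|=O(h)$, and $\lambda$ is a convex combination $\sum_k\theta_k\nu^k$. By (3.1),

$$\frac\eta R\sum_k\theta_k\|\rho(\nu^k)-\rho(\lambda)\|^2\le\sum_{k,i}\theta_k(\lambda_i-\nu_i^k)\langle\rho_i(\lambda),x_{\nu^k}-x\rangle.$$

Since $\sum_k\theta_k(\lambda-\nu^k)=0$, the right side does not change when $x$ is replaced by $x_\mu$. Make this replacement and write $\rho(\lambda)=\rho(\mu)+u$. By (3.5) and $\|x_{\nu^k}-x_\mu\|\le2R$, the right side is at most $O(h^2)+O(h)\|u\|$. The left side is at least $\frac\eta{2R}\|u\|^2-O(h^2)$. Hence $\|u\|=O(h)$. Lemma 2.5 and $D=\bigcup_{R\in\mathbb N}D_R$ complete the proof. □

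**Theorem 3.7** *Let $E$ be uniformly convex and $q$-uniformly smooth, with $\dim E\ge3$, and suppose that its norm does not come from an inner product. For every $\varepsilon\in(0,1)$ there are $1$-inverse-strongly accretive maps $A_1,A_2:E\to E$ and a continuous curve $\gamma:[0,1]\to E$ such that*

$$(1-t)A_1\gamma(t)+tA_2\gamma(t)=0,\qquad0\le t\le1,$$

*and such that $\rho(t)=(A_1\gamma(t),A_2\gamma(t))$ satisfies*

$$\limsup_{s\to t}\frac{\|\rho(s)-\rho(t)\|}{|s-t|}=\infty \tag{3.6}$$

*on a set of measure at least $1-\varepsilon$. In particular, $\rho$ has infinite length on some compact subinterval of $(0,1)$.*

*If $\dim E=\infty$, one can arrange that (3.6) holds almost everywhere. Then $\rho$ has infinite length on every nondegenerate subinterval.*

*Proof* Take $b,y,y_0,y_1,\Sigma,c$ from Lemma 3.5. Let $U$ be the open ball with center $b$ and radius $c$. Define the seminorm

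$$|u|_\Sigma=\sup_{v\in\Sigma}|\langle u,j_q(v/\|v\|)\rangle|.$$

By Lemma 3.2 there is a nondecreasing function $K_*:[0,\infty)\to(1,\infty)$ such that, whenever $K\ge K_*(\|u\|)$, the following pairs are admissible:

(a) $(Kv,u)$, where $v\in\Sigma$ and $|u|_\Sigma\le c$;

(b) $(Kb,u)$, where $\langle u,j_q(b)\rangle=0$.

Indeed, in both cases $\langle z+su,j_q(v/\|v\|)\rangle\ge c$ for $z\in U$ and $|s|\le1$, where $v=b\in\Sigma$ in case (b). Call the pairs in (a) *regular*.

We start from the configuration

$$A_1x=x/K,\qquad A_2x=x/K-b,\qquad\gamma(t)=Ktb,\qquad\beta(t)=b,$$

with $K=K_*(0)$. Its velocity $(Kb,0)$ is regular.

*Step 1: increasing the speed.* Suppose that the velocity on some interval is a regular pair $(Kv,u)$, and let $K'$ be given. We claim that an arbitrarily close configuration, with the same curves outside the interval, has velocities of the form $(K''b,u)$ with $K''\ge K'$ on all but an arbitrarily small part of the interval. On the remaining part the velocities are regular, with the same $u$.

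Every point of a ray is a convex combination of its initial point, with weight as close to $1$ as we wish, and a remote point of the ray. By Lemma 3.4, we may therefore replace a point $v$ on one of the three rays of $\Sigma$ by the initial point of that ray, except on a small set where it stays on the ray. Likewise, we may replace a point of $[y_0,y_1]$ by $y_0$ and $y_1$, except on a small set where it stays on the segment.

The first ray starts at $y\in[y_0,y_1]$, and $y_0,y_1$ lie on rays starting at $2b$. Thus at most three rounds lead from $(Kv,u)$ to $(2Kb,u)$. Since $b\in\Sigma$, we can repeat the procedure with $2K$ in place of $K$. Finitely many repetitions prove the claim.

*Step 2: making $\beta'$ large.* We construct configurations $\mathcal C_n$, $n\ge1$, such that $\|\beta'\|\ge n$ on a finite union of intervals $G_n$. We shall have $|G_n|>1-\varepsilon$ in general, and $|G_n|>1-2^{-n}$ in the infinite-dimensional version. Each configuration can be taken arbitrarily close to its predecessor.

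Suppose first that $\dim E=\infty$. The functionals $j_q(v/\|v\|)$, $v\in\Sigma$, form a relatively compact subset of $E^*$. Using the common kernel of a sufficiently fine finite net of this set, choose vectors $e_n$ with

$$\|e_n\|=3^n,\qquad|e_n|_\Sigma\le2^{-n}c.$$

Assume inductively that, before stage $n$, all velocities are regular and their second components lie in $\sum_{k<n}[-1,1]e_k$. By Step 1 we may arrange that, outside a small set, they have the form $(Kb,u)$ with $K\ge K_*(3^{n+1})$. Apply Lemma 3.4 to the segments with endpoints $(Kb,u\pm e_n)$. All their points are regular, so the inductive assumption is preserved. Since $\|u\pm e_n\|\ge3^n/2\ge n$, we obtain $\mathcal C_n$ with $|G_n|>1-2^{-n}$.

In the general case, choose a unit vector $e$ with $\langle e,j_q(b)\rangle=0$. Assume that, before stage $n$, the velocity has the form $(Kb,0)$ with $K\ge K_*(0)$ on a set of measure greater than $1-\varepsilon$. Take $W$ much larger than $n$. By Step 1, arrange that $K\ge K_*(W)$ on nearly all of this set. By (b), we may apply Lemma 3.4 there to

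$$[(Kb,-We),(Kb,ne)].$$

This gives $\beta'=ne$ on a proportion as close as we wish to $W/(W+n)$. Call the resulting configuration $\mathcal C_n$, and let $G_n$ be this last set. To prepare the next stage, apply Lemma 3.4 on $G_n$ to

$$[(Kb,0),(Kb,We)].$$

This restores $\beta'=0$ on a proportion as close as we wish to $1-n/W$. If $W$ is large and the other losses are small, both $G_n$ and the restored set have measure greater than $1-\varepsilon$. So the induction continues.

*Step 3: passing to the limit.* Divide $G_n$ into intervals of length at most $1/n$ on which the curves of $\mathcal C_n$ are affine. Let $\ell_n>0$ be the least of their lengths. Choose $\mathcal C_{n+1}$ to be $(2^{-n-1}\min_{k\le n}\ell_k)$-close to $\mathcal C_n$. Then the four components converge uniformly to limits $A_1,A_2,\gamma,\beta$, which are within $\ell_n/2$ of those of $\mathcal C_n$. The limit operators are $1$-inverse-strongly accretive, the limit curves are continuous, and (3.2) holds.

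For each of the chosen intervals $[s,s']\subseteq G_n$,

$$\|\beta(s')-\beta(s)\|\ge(n-1)(s'-s).$$

If $s<t<s'$, one of the difference quotients of $\beta$ between $t$ and an endpoint therefore has norm at least $n-1$. Since $\beta=\rho_1-\rho_2$, we get (3.6) on $\limsup_nG_n$, apart from countably many points. This set has measure at least $\limsup_n|G_n|$, as required.

Finally, if $\rho$ has finite length on an interval, its arc-length function is differentiable almost everywhere there. So (3.6) can hold only on a null subset of that interval. This proves the assertions about length. □

**Theorem 3.8** *Let $1<q\le2$, $N\ge2$ and $\varepsilon>0$. There are a finite-dimensional, uniformly convex and $q$-uniformly smooth space $E$, a family on $E$, and $R>0$ such that*

$$\dim_H\rho(D_R)>q(N-1)-\varepsilon.$$

*Thus neither the Hölder exponent nor the dimension bound of Lemma 3.1 can be improved over this class of spaces.*

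*Proof* *Step 1: a basic map.* Let $n=m^2$, with $m$ a large integer. Put $a=1/100$, $t_i=i/(5n)$ and $b=(1,\dots,1)\in\mathbb R^n$. For $1\le i\le n$ let

$$x_i=\bigl(\tfrac1{10},\dots,\tfrac1{10},\tfrac15,0,\dots,0\bigr),$$

with $1/5$ in position $i$, and let $B_i=\{x:\|x-x_i\|_\infty\le a\}$. These cubes are disjoint. Define

$$F_0x=x\quad\text{if }\|x\|_\infty\ge1,\qquad F_0x=t_ib+\frac{x-x_i}n\quad\text{if }x\in B_i.$$

On the cubes, both $\|x\|_\infty$ and $\|F_0x\|_\infty$ are at most $1/4$.

We claim that $T=I-F_0/10$ has Lipschitz constant less than $1$ for the maximum norm. This is clear for two points of one cube, and for two points of $\{\|x\|_\infty\ge1\}$. If $\|x\|_\infty\ge1$ and $y\in B_i$, then $\|x-y\|_\infty\ge3/4$, so

$$\|Tx-Ty\|_\infty\le\tfrac9{10}\|x-y\|_\infty+\tfrac1{10}\|y-F_0y\|_\infty\le\tfrac{29}{30}\|x-y\|_\infty.$$

Suppose that $x\in B_i$ and $y\in B_k$, with $i>k$. The $i$th coordinate of $x-y$ lies in $[0.18,0.22]$, and the others have modulus at most $0.12$. The $i$th coordinate of $F_0x-F_0y$ is at least $0.18/n$, and all its coordinates have modulus at most $1/2$. Thus

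$$\|Tx-Ty\|_\infty\le\max\{\|x-y\|_\infty-0.018/n,\ 0.17\},$$

which proves the claim.

Extend $T$ to $\mathbb R^n$ coordinatewise, with the same Lipschitz constant, by McShane's theorem [15]. For a sufficiently large finite $p\ge2$, it is a strict contraction of $X=\ell_p^n$. Then $F_0=10(I-T)$ is Lipschitz and strongly accretive on $X$.

Let $y_1,\dots,y_n$ enumerate $\{1/m,2/m,\dots,1\}^2$. Choose a Lipschitz map $g_0:X\to\mathbb R^2$ that equals $y_i$ on $B_i$ and vanishes for $\|x\|_\infty\ge1$. For some $c_0>0$, the pair $(F,g)=(F_0,g_0)$ satisfies

$$\|Fx-Fx'\|^q+|g(x)-g(x')|^q\le c_0\langle Fx-Fx',j_q(x-x')\rangle,\qquad x,x'\in X. \tag{3.7}$$

*Step 2: iteration.* Put $r=an^{-1/q}$. Let $(F_{l+1},g_{l+1})$ equal $(F_0,g_0)$ outside the cubes, and for $\|z\|_\infty\le1$ set

$$F_{l+1}(x_i+az)=t_ib+\frac anF_lz,\qquad g_{l+1}(x_i+az)=y_i+rg_l(z).$$

The two definitions agree on the boundaries of the cubes.

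Suppose that (3.7) holds at level $l$. Inside one cube, the three terms of (3.7) are multiplied by $a^qn^{-q}$, $a^q/n$ and $a^q/n$, respectively. So (3.7) holds there at level $l+1$. Any segment can be cut into finitely many pieces, each lying in one cube or avoiding the interiors of all cubes. For a fixed direction, (3.7) is a convex condition on the difference quotient of $(F,g)$. It therefore holds at level $l+1$ for all pairs of points, with the same $c_0$.

Since $a/n<1$ and $r<1$, the maps converge uniformly to a pair $(F,g)$ satisfying (3.7). For a sequence $\omega=(\omega_l)_{l\ge0}$ in $\{1,\dots,n\}$, put $x_\omega=\sum_la^lx_{\omega_l}$. The recursion gives

$$Fx_\omega=t_\omega b,\qquad t_\omega=\sum_l(a/n)^lt_{\omega_l}\in\Bigl[\frac1{5n},\frac14\Bigr],\qquad g(x_\omega)=\sum_lr^ly_{\omega_l}.$$

As $r\le1/(100m)$, the squares $y_i+r[0,2]^2$ are disjoint subsets of $[0,2]^2$. By the dimension formula for self-similar sets [16], the set $Y$ of all points $g(x_\omega)$ has

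$$\dim_HY=\frac{\log n}{\log100+(\log n)/q}. \tag{3.8}$$

This tends to $q$ as $n\to\infty$.

*Step 3: the family.* On $E_0=X\oplus_q\mathbb R^2$ define

$$A(x,y)=(Fx,\ \kappa y+g(x)),\qquad M_0(x,0)=\{0\}\times\mathbb R^2,\qquad\operatorname{Dom}(M_0)=X\times\{0\}.$$

The duality mapping acts componentwise, so $M_0$ is $m$-accretive. Writing $\Delta$ for differences between two points, we get from (3.7)

$$\langle\Delta A,j_q(\Delta x,\Delta y)\rangle\ge\frac{\|\Delta F\|^q+|\Delta g|^q}{c_0}+\kappa|\Delta y|^q-|\Delta g|\,|\Delta y|^{q-1}.$$

For large $\kappa$, Young's inequality bounds this below by $(\|\Delta F\|^q+|\Delta g|^q)/(2c_0)+|\Delta y|^q$. Hence $A$ is inverse-strongly accretive.

Let $E$ be the $\ell_q$-sum of $N-1$ copies of $E_0$. It is finite-dimensional and strictly convex, hence uniformly convex. It is $q$-uniformly smooth by Lemma 2.2, applied to each summand. Let $A_N$ and $M$ act as $A$ and $M_0$ on each copy. For $i<N$ put $A_i=A_N-Nb^{(i)}$, where $b^{(i)}$ is the vector $(b,0)$ placed in the $i$th copy.

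Given sequences $\omega^1,\dots,\omega^{N-1}$, set $\lambda_i=t_{\omega^i}/N$ for $i<N$ and $\lambda_N=1-\sum_{i<N}\lambda_i$. Then $((x_{\omega^i},0))_{i<N}$ solves (1.1). All these weights lie in a single $D_R$, and a linear image of $\rho(D_R)$ contains $Y^{N-1}$. Therefore $\dim_H\rho(D_R)\ge(N-1)\dim_HY$, and (3.8) completes the proof. □

**Remark 3.9** The results relate to earlier work as follows.

- If a common solution exists, $\rho$ is constant, and we recover the corrected form of [3, Lemma 3.1]. Theorems 3.6–3.8 describe what happens without that hypothesis.
- In contrast with [5–7], Theorem 3.6 assumes no strong monotonicity, differentiability of the data, partial smoothness or definability. Part (iii) does not even require locally bounded solutions. Those papers treat other kinds of parameter dependence and give formulas for derivatives, which we do not.

**Remark 3.10** We do not treat non-Hilbert planes. We also leave open whether (3.6) can hold almost everywhere in every finite-dimensional space covered by Theorem 3.7. In Theorem 3.8 the space depends on $\varepsilon$.

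Theorems 3.6 and 3.7 together answer the question of the introduction.

**Corollary 3.11** *Let $E$ be uniformly convex and $q$-uniformly smooth, with $\dim E\ge3$, and fix $N\ge2$. The following are equivalent:*

(i) *the norm of $E$ comes from an inner product;*

(ii) *for every family, $\rho$ is differentiable relative to $D$ at almost every point of $D$;*

(iii) *for every family, $\rho$ has finite length on each compact segment contained in some $D_R$.*

*Proof* By Theorem 3.6, (i) implies (ii) and (iii). If (i) fails, take the maps of Theorem 3.7, put $M=0$, and set $A_i=A_1$ for $i\ge3$. Then $\gamma(\lambda_2)\in S(\lambda)$ for all $\lambda$. Hence $D=\Lambda$, and every compact subset of $\Lambda$ lies in some $D_R$. Both (ii) and (iii) fail by Theorem 3.7. □

In particular, (ii) and (iii) fail in $\ell_p^3$, $\ell_p$ and $L^p[0,1]$ for $1<p<\infty$, $p\ne2$, with $q=\min\{p,2\}$.

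## 4 Applications

In this section $H$ is a real Hilbert space. The first application concerns nonexpansive mappings that need not have a common fixed point.

**Theorem 4.1** *Let $C\subseteq H$ be nonempty, bounded, closed and convex, and let $T_1,\dots,T_N:C\to C$ be nonexpansive. For $\lambda\in\Lambda$, the vector $(x-T_ix)_{i=1}^N$ is the same for all fixed points $x$ of $\sum_i\lambda_iT_i$. As a function of $\lambda$, it is differentiable almost everywhere and belongs to $W^{1,2}$ on each compact segment of $\Lambda$.*

*Proof* The maps $A_i=I-T_i$ are $\frac12$-inverse-strongly monotone. Let $M$ be the normal cone operator of $C$. The map $\sum_i\lambda_iT_i$ has fixed points by the Browder–Göhde–Kirk theorem, and they belong to $S(\lambda)$. Since $C$ is bounded, every compact subset of $\Lambda$ lies in some $D_R$. Apply Lemma 3.1 and Theorem 3.6. □

The second application concerns regularization paths.

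**Theorem 4.2** *Let $A:H\to H$ be inverse-strongly monotone and let $M$ be maximal monotone. Let $Z$ be the set of $s>0$ for which $0\in Ax+sMx$ has a solution $x_s$. Then $s\mapsto Ax_s$ is well defined, and it is differentiable relative to $Z$ at almost every point of $Z$.*

*Proof* Fix $k\in\mathbb N$. For $s>1/k$, the inclusion is equivalent to (1.1) with $A_1=kA$, $A_2=0$ and $\lambda_1=1/(ks)$. Apply Lemma 3.1 and Theorem 3.6(iii) for each $k$. □

## 5 An example

We show that the space $W^{1,2}$ in Theorem 3.6(ii) cannot be replaced by a smaller one, even in the Euclidean plane.

**Example 5.1** Every real function $u\in W^{1,2}(0,1)$ is a coordinate of the value map of a family in $\mathbb R^2$ with $N=2$ and bounded solutions.

*Solution.* Put $X(t)=t+\int_0^t|u'|^2$ for $0\le t\le1$. Let $F:\mathbb R\to[0,1]$ be the inverse of $X$, extended by constants, and let $g=u\circ F$. The Cauchy–Schwarz inequality gives $\Delta F\,\Delta x\ge(\Delta F)^2+(\Delta g)^2$. Hence $A(x,y)=(F(x),y+g(x))$ satisfies

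$$\langle\Delta A,(\Delta x,\Delta y)\rangle\ge(\Delta F)^2+(\Delta g)^2+(\Delta y)^2+\Delta g\,\Delta y\ge\tfrac12|\Delta A|^2.$$

Take $A_1=A$ and $A_2=A-(1,0)$, and let $M$ be the normal cone operator of $\mathbb R\times\{0\}$. For the weights $(1-t,t)$, with $0<t<1$, the unique solution of (1.1) is $(X(t),0)$. Thus $\rho_1=(t,u(t))$.
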